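# A Short Convergence Proof for an Inexact ℓ₁ Penalty SQP Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hess and Ulbrich introduced a line search SQP method for inequality constrained problems in which the objective function and its gradient are evaluated inexactly. They proved that, for a fixed penalty parameter and uniformly bounded, uniformly positive definite Hessian approximations, every accumulation point is stationary for the ℓ₁ penalty function. We give a short, self-contained proof of this theorem for continuously differentiable data. It treats successful and failed iterations together and uses no Lagrange multipliers, mean value theorem or lower estimate for the step size. It also widens the ranges of the two exponents in the method from $\alpha>1$, $-2\le\nu<0$ to $\alpha>0$, $\nu<0$. Two examples show that neither range can be widened further.

**Keywords:** sequential quadratic programming; inexact evaluations; Armijo rule; exact penalty function; global convergence

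**AMS Subject Classification:** 49M37; 65K05; 90C55

## 1. Introduction

When a design is optimized with the help of a simulation, each evaluation of the objective function may require the iterative solution of a discretized PDE. Function values and gradients are then known only up to a tolerance, and the optimization method has to decide when to tighten it. Constraints that involve only the design parameters, on the other hand, can often be evaluated exactly. This leads to the problem

$$\min_{\mathbf u\in\mathbb R^n}\ j(\mathbf u)\quad\text{s.t.}\quad \mathbf w(\mathbf u)\le\mathbf 0, \tag{IO-NLP}$$

where only approximations of $j$ and $\nabla j$ are available. Throughout, $j:\mathbb R^n\to\mathbb R$ and $\mathbf w:\mathbb R^n\to\mathbb R^m$ are continuously differentiable.

For this problem, Hess and Ulbrich [7] proposed an SQP method with a fixed ℓ₁ merit function that reduces the tolerance whenever an iteration fails. Their main result [7, Theorem 2.5] says that all accumulation points are stationary for the merit function, provided the Hessian approximations are uniformly bounded and uniformly positive definite. Their proof distinguishes cases by the numbers of successful and failed steps and by the behavior of the search directions. It passes to the limit in the KKT systems of the subproblems, and it expands the merit function along rejected step sizes that tend to zero.

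Here we prove the same theorem by a shorter argument, which consists of three observations.

1. Adding a multiple of the function value tolerance to the computed merit value gives a quantity that never increases, even at failed iterations.
2. Along a convergent subsequence, the search directions converge to the solution of the *exact* subproblem at the limit point.
3. If that solution were nonzero, every *fixed* trial step size would eventually be rejected. In the limit, the exact Armijo test would then reject all trial step sizes, which is impossible.

Because the trial step size is held fixed while the tolerance tends to zero, the evaluation errors never have to be compared with the step size. Properties of the search direction are needed at only one point, and only for exact data.

The ingredients have precedents. The ℓ₁ merit function for SQP is due to Han [6], and the exact method underlying [7] is analyzed by Geiger and Kanzow [5]. Increasing the precision when a descent test fails goes back at least to Polak [10]. Our Lemma 2.1 is a standard fact, which we prove in the manner of convex composite optimization, see Burke [1] and Burke and Engle [2, Lemma 3.1]. The first observation is a telescoped form of the geometric series by which the errors at failed steps are summed in [7]. Fixing a trial step size before passing to the limit is a known device for exact Armijo searches, used for example by Fliege and Svaiter [4]. Among recent related results, Khanh, Mordukhovich, and Tran [8] treat unconstrained problems with adaptively controlled gradient errors, and Oztoprak and Byrd [9] analyze an SQP method with a relaxed line search under bounded noise. A bound on the evaluation complexity for nonsmooth problems with inexact evaluations is given by Gratton, Simon, and Toint [3]. These papers concern different algorithms, and we know of no earlier proof of the present theorem other than that in [7]. Our contribution is to arrange the ingredients so that its case distinctions and remainder estimates disappear.

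Section 2 contains the algorithm, one lemma on its subproblem, and the convergence results. Section 3 gives two examples on the ranges of the exponents, and Section 4 concludes.

## 2. The Inexact ℓ₁ Penalty SQP Algorithm

### 2.1. *Statement of the Algorithm*

For a fixed $\rho>0$, the merit function is

$$P_\rho(\mathbf u)=j(\mathbf u)+\rho\sum_{i=1}^m\max\{0,w_i(\mathbf u)\}.$$

A point $\mathbf u$ is *stationary* for $P_\rho$ if the one-sided directional derivative satisfies $P_\rho'(\mathbf u;\mathbf d)\ge0$ for all $\mathbf d\in\mathbb R^n$.

The following is Algorithm 1 of [7], with wider ranges for $\alpha$ and $\nu$. The constant $c\ge 0$ does not depend on $k$. We omit the multiplier iterates, since they can influence the other iterates only through the choice of $\mathbf H_k$, which is left free.

**Algorithm 1** (Hess and Ulbrich)

1. *Initialization.* Fix $\mathbf u^0\in\mathbb R^n$, a symmetric positive definite $\mathbf H_0$, and $\varepsilon_0>0$, $\beta,\gamma,\sigma\in(0,1)$, $\alpha>0$, $\nu<0$. Run Steps 2–7 for $k=0,1,2,\dots$

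2. *Gradient.* Obtain a vector $\mathbf g^k$ with
$$\|\mathbf g^k-\nabla j(\mathbf u^k)\|\le c\varepsilon_k. \tag{1}$$

3. *Subproblem.* Let $(\mathbf s^k,\xi^k)$ solve
$$\min_{\mathbf s,\xi}\ (\mathbf g^k)^T\mathbf s+\rho\sum_{i=1}^m\xi_i+\tfrac12\mathbf s^T\mathbf H_k\mathbf s\quad\text{s.t.}\quad \mathbf w(\mathbf u^k)+\nabla\mathbf w(\mathbf u^k)^T\mathbf s\le\xi,\quad \xi\ge\mathbf 0. \tag{2}$$

4. *Zero direction.* If $\mathbf s^k=\mathbf 0$ and $\mathbf g^k=\nabla j(\mathbf u^k)$, the method may stop. If $\mathbf s^k=\mathbf 0$ and it does not stop, the iteration fails; go to Step 6.

5. *Line search.* Call $t\in\{1,\beta,\beta^2,\dots\}$ *admissible* if $t\ge\varepsilon_k\|\mathbf s^k\|^\nu$. Let $\delta_k$ be the largest admissible $t$ with
$$\widetilde P^k_\rho(\mathbf u^k+t\mathbf s^k)\le\widetilde P^k_\rho(\mathbf u^k)-\sigma t\,(\mathbf s^k)^T\mathbf H_k\mathbf s^k. \tag{3}$$
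If there is no such $t$, the iteration fails; otherwise it is successful. At $\mathbf u^k$ and at all trial points, the computed values obey
$$|\widetilde P^k_\rho(\mathbf u)-P_\rho(\mathbf u)|\le c\varepsilon_k^\alpha. \tag{4}$$
If iteration $k-1$ was successful, the value $\widetilde P^{k-1}_\rho(\mathbf u^k)$ accepted there is reused as $\widetilde P^k_\rho(\mathbf u^k)$.

6. *Update after failure.* Put $\mathbf u^{k+1}=\mathbf u^k$, $\mathbf H_{k+1}=\mathbf H_k$, and $\varepsilon_{k+1}=\gamma\varepsilon_k$.

7. *Update after success.* Put $\mathbf u^{k+1}=\mathbf u^k+\delta_k\mathbf s^k$ and $\varepsilon_{k+1}=\varepsilon_k$, and pick a symmetric positive definite $\mathbf H_{k+1}$.

Two conventions let us treat all iterations alike. First, we set $\delta_k=0$ if iteration $k$ fails. Second, we write $p_k=\widetilde P^k_\rho(\mathbf u^k)$. If Step 5 is skipped, $p_k$ denotes the reused value when iteration $k-1$ was successful, and $P_\rho(\mathbf u^k)$ otherwise. Since a success leaves the tolerance unchanged, we have

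$$|p_k-P_\rho(\mathbf u^k)|\le c\varepsilon_k^\alpha\qquad\text{for all }k. \tag{5}$$

### 2.2. *The Quadratic Programming Subproblem*

The function

$$\Phi(\mathbf s;\mathbf u,\mathbf g)=j(\mathbf u)+\mathbf g^T\mathbf s+\rho\sum_{i=1}^m\max\{0,w_i(\mathbf u)+\nabla w_i(\mathbf u)^T\mathbf s\}$$

is convex in $\mathbf s$ and jointly continuous, and $\Phi(\mathbf 0;\mathbf u,\mathbf g)=P_\rho(\mathbf u)$. Minimizing over $\xi$ in (2) shows that $\mathbf s^k$ is characterized by

$$\Phi(\mathbf s^k;\mathbf u^k,\mathbf g^k)+\tfrac12(\mathbf s^k)^T\mathbf H_k\mathbf s^k\le\Phi(\mathbf d;\mathbf u^k,\mathbf g^k)+\tfrac12\mathbf d^T\mathbf H_k\mathbf d\qquad\forall\mathbf d\in\mathbb R^n. \tag{6}$$

Our only lemma concerns the subproblem with the exact gradient.

**Lemma 2.1.** *Let $\mathbf H$ be symmetric positive definite, and let $\mathbf s$ minimize $\mathbf d\mapsto\Phi(\mathbf d;\mathbf u,\nabla j(\mathbf u))+\frac12\mathbf d^T\mathbf H\mathbf d$. Then*

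(a) $P'_\rho(\mathbf u;\mathbf s)\le-\mathbf s^T\mathbf H\mathbf s$;

(b) *if $\mathbf s=\mathbf 0$, then $\mathbf u$ is stationary for $P_\rho$.*

*Proof.* The function $\varphi(\mathbf d)=\Phi(\mathbf d;\mathbf u,\nabla j(\mathbf u))-P_\rho(\mathbf u)$ is convex with $\varphi(\mathbf 0)=0$. Since $j$ and $\mathbf w$ are differentiable at $\mathbf u$ and $\max\{0,\cdot\}$ is Lipschitz continuous, $P_\rho(\mathbf u+t\mathbf d)-P_\rho(\mathbf u)=\varphi(t\mathbf d)+o(t)$. By convexity, therefore,

$$P'_\rho(\mathbf u;\mathbf d)=\lim_{t\downarrow0}\frac{\varphi(t\mathbf d)}{t}\le\varphi(\mathbf d). \tag{7}$$

(a) Put $h=\mathbf s^T\mathbf H\mathbf s$. For $0<t<1$, minimality and convexity give

$$\varphi(\mathbf s)+\tfrac12h\le\varphi(t\mathbf s)+\tfrac12t^2h\le t\varphi(\mathbf s)+\tfrac12t^2h.$$

Hence $\varphi(\mathbf s)\le-\frac12(1+t)h$. Let $t\uparrow1$ and use (7).

(b) Minimality gives $0\le\varphi(t\mathbf d)+\frac12t^2\mathbf d^T\mathbf H\mathbf d$ for every $\mathbf d$. Divide by $t>0$, let $t\downarrow0$, and use (7). ∎

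### 2.3. *Convergence Results*

The algorithm either stops or runs forever. The next two theorems cover these possibilities and contain Theorems 2.3 and 2.5 of [7], respectively.

**Theorem 2.2.** *If Algorithm 1 stops in iteration $k$, then $\mathbf u^k$ is stationary for $P_\rho$.*

*Proof.* We have $\mathbf s^k=\mathbf 0$ and $\mathbf g^k=\nabla j(\mathbf u^k)$, so (6) and Lemma 2.1(b) apply. ∎

**Theorem 2.3.** *Let $j$ and $\mathbf w$ be continuously differentiable, and let $\alpha>0$, $\nu<0$. Suppose that Algorithm 1 runs forever and that there are $c_1,c_2>0$ with*

$$c_1\|\mathbf s\|^2\le\mathbf s^T\mathbf H_k\mathbf s\le c_2\|\mathbf s\|^2\qquad\text{for all }\mathbf s\in\mathbb R^n\text{ and all }k. \tag{8}$$

*Then every accumulation point of $\{\mathbf u^k\}$ is stationary for $P_\rho$.*

*Proof.* Let $\mathbf u^k\to\mathbf u^\star$ along an infinite index set $K$.

*A monotone quantity.* Put $C=2c/(1-\gamma^\alpha)$ and $V_k=p_k+C\varepsilon_k^\alpha$. Then

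$$V_{k+1}\le V_k-\sigma c_1\delta_k\|\mathbf s^k\|^2\qquad\text{for all }k. \tag{9}$$

For a successful iteration, this follows from (3) and (8), since the accepted value is reused and the tolerance is unchanged. For a failed iteration, we have $\delta_k=0$ and $\mathbf u^{k+1}=\mathbf u^k$, and (5) gives

$$p_{k+1}-p_k\le2c\varepsilon_k^\alpha=C(\varepsilon_k^\alpha-\varepsilon_{k+1}^\alpha).$$

Moreover, $V_k\ge P_\rho(\mathbf u^k)$ by (5), and $P_\rho(\mathbf u^k)\to P_\rho(\mathbf u^\star)$ along $K$. The nonincreasing sequence $\{V_k\}$ therefore converges, and (9) yields $\delta_k\|\mathbf s^k\|^2\to0$.

*The limit subproblem.* Taking $\mathbf d=\mathbf 0$ in (6) and dropping the nonnegative penalty term on the left, we get

$$\tfrac12c_1\|\mathbf s^k\|^2-\|\mathbf g^k\|\,\|\mathbf s^k\|\le P_\rho(\mathbf u^k)-j(\mathbf u^k).$$

Along $K$, the right-hand side is bounded, and so is $\mathbf g^k$ by (1) and $\varepsilon_k\le\varepsilon_0$. Thus $\mathbf s^k$ is bounded along $K$. After thinning out $K$, we may assume

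$$(\mathbf s^k,\mathbf H_k,\delta_k)\to(\mathbf s^\star,\mathbf H_\star,\delta_\star)\quad\text{along }K.$$

Here $\mathbf H_\star$ is positive definite by (8), and $\delta_\star\|\mathbf s^\star\|^2=0$.

It follows that $\varepsilon_k\to0$. Otherwise, all late iterations would be successful with the same tolerance $\varepsilon>0$, and admissibility would give $\varepsilon\le\delta_k\|\mathbf s^k\|^{|\nu|}\to\delta_\star\|\mathbf s^\star\|^{|\nu|}=0$ along $K$.

Consequently, $\mathbf g^k\to\nabla j(\mathbf u^\star)$ along $K$. Passing to the limit in (6) for each $\mathbf d$, we see that $(\mathbf u^\star,\mathbf H_\star,\mathbf s^\star)$ satisfies the hypothesis of Lemma 2.1. By part (b) of that lemma, it remains to show that $\mathbf s^\star=\mathbf 0$.

*A fixed trial step size.* Suppose that $\mathbf s^\star\ne\mathbf 0$. Then $\delta_\star=0$ and $h=(\mathbf s^\star)^T\mathbf H_\star\mathbf s^\star>0$. Fix $t\in\{1,\beta,\beta^2,\dots\}$. For all large $k\in K$, we have $\mathbf s^k\ne\mathbf 0$, $t\ge\varepsilon_k\|\mathbf s^k\|^\nu$, and $t>\delta_k$. So $t$ is admissible and violates (3), whether or not iteration $k$ is successful. With (4), this gives

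$$P_\rho(\mathbf u^k+t\mathbf s^k)-P_\rho(\mathbf u^k)+2c\varepsilon_k^\alpha>-\sigma t\,(\mathbf s^k)^T\mathbf H_k\mathbf s^k.$$

Letting $k\to\infty$ in $K$, we obtain

$$P_\rho(\mathbf u^\star+t\mathbf s^\star)-P_\rho(\mathbf u^\star)\ge-\sigma th.$$

Now divide by $t$ and let $t\to0$ through the powers of $\beta$. The result is $P'_\rho(\mathbf u^\star;\mathbf s^\star)\ge-\sigma h>-h$, which contradicts Lemma 2.1(a). ∎

The case of finitely many successes, which has a separate proof in [7, Theorem 2.4], is now a consequence.

**Corollary 2.4.** *If Algorithm 1 runs forever with only finitely many successful iterations, then $\{\mathbf u^k\}$ is eventually constant, and its final value is stationary for $P_\rho$.*

*Proof.* Both $\mathbf u^k$ and $\mathbf H_k$ change only at successful iterations. Hence $\{\mathbf u^k\}$ is eventually constant, and only finitely many matrices $\mathbf H_k$ occur. Thus (8) holds and Theorem 2.3 applies. ∎

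## 3. Two Examples on the Ranges of the Exponents

Theorem 2.3 becomes false if either sign condition is dropped. In both examples, $n=m=1$, $j(u)=\frac12u^2$, $w\equiv-1$, and $c=\varepsilon_0=1$. Then $P_\rho=j$, whose only stationary point is $0$.

**Example 3.1** ($\nu\ge0$). Take $u^0=2$, $H_k=2$, exact function values, and $g^k=u^k-1$. As long as $\varepsilon_k=1$ and $1<u^k\le2$, condition (1) holds and $s^k=(1-u^k)/2$ satisfies $0<|s^k|\le\frac12$. The step size $1$ is then admissible. It is accepted because

$$j(u^k)-j(u^k+s^k)\ge|s^k|\ge2\sigma|s^k|^2.$$

By induction, every iteration is successful and $u^k=1+2^{-k}$ converges to the nonstationary point $1$.

**Example 3.2** ($\alpha\le0$). Take $u^0=1$, $H_0=1$, exact gradients, and exact values at the trial points. At $u^k=1$, use the value $p_k=0$, which (4) permits because $\varepsilon_k^\alpha\ge1$. Then $s^k=-1$, and (3) reads $\frac12(1-t)^2\le-\sigma t$, which fails for every $t>0$. The iterates remain at the nonstationary point $1$.

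## 4. Conclusions and Outlook

The convergence theorem of Hess and Ulbrich follows from one monotone quantity, one convergent subsequence, and two elementary properties of the exact subproblem. Under the matrix bounds (8), it holds for all $\alpha>0$ and $\nu<0$. For instance, the choice $\alpha=1$ lets function values and gradients share the same tolerance.

Like the original theorem, the result is qualitative and concerns a fixed penalty parameter. It gives no rate of convergence and does not assert that accumulation points exist or are feasible. Whether smaller values of $\alpha$ save work in PDE constrained applications is a question for numerical experiments, since the state must still be accurate enough for the gradient condition (1).
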